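# Retention and Loss of a Concept in a Diluted Network of Non-Monotonic Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dominguez conjectured that a diluted Hebbian network of non-monotonic neurons keeps retrieving the concept with which it was seeded, and no other, even when the overlap moves periodically or chaotically. We study the finite deterministic network with $N$ neurons, mean connectivity $C=N^\gamma$, $23/24<\gamma<1$, and a load proportional to $C$, for times up to a small power of $N$. We prove that it obeys recursion relations with one more order parameter than the standard ones. This is the total cross-talk from the other concepts, and it can become macroscopic after order $\ln N$ steps. For error-free samples, a positive cue and a gain that amplifies weak cues, the standard relations always predict retention. Under these conditions, with one sample of activity $a$ per concept, the network retains the seed if $a>1/3$ and loses it in a time of order $\ln N$ if $a<1/3$. For several samples we give a sufficient condition for each outcome, and obtain retention at the chaotic point reported by Dominguez. For binary patterns and neurons, the cross-talk amplitude grows along any orbit of the standard map with positive Lyapunov exponent, at a rate equal to that exponent.

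## I. Introduction

Two things are required of an associative memory with complex dynamics. Its activity should be free to keep changing, and the item being recalled should survive the changes. Asymmetrically diluted networks are the usual setting for this question, because Derrida, Gardner and Zippelius reduced their dynamics to a map for a few order parameters [1]. With non-monotonic neurons the map shows period doubling and chaos, for analog [2] as well as binary units [3,4].

Dominguez [5] found the same behavior in a network that infers concepts from samples of low activity, trained with the rule of Ref. [6]. He observed that the overlap with the initial concept stays positive on the cyclic and chaotic attractors. He conjectured that the network remembers its seed in these regimes, and that only this concept is retrieved.

The map alone cannot decide the conjecture. It is derived at a fixed time as $N\to\infty$, when the overlaps with the other concepts are negligible. These overlaps are multiplied at each step by the susceptibility of the neurons, so they may matter after order $\ln N$ steps. One has to follow the finite network beyond that time.

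Several ingredients of the answer have appeared before.

- At finite load the cross-talk is propagated by the squared susceptibility in layered and sequential networks [7].
- For finitely many patterns and monotonic neurons near the critical temperature, the kurtosis of the patterns decides between pure states and mixtures [8]. For three-state patterns this gives the activity $1/3$ [9].
- The stability of retrieval against other memories has been examined within mean-field theory [10], and chaotic hopping among a few patterns has been observed [11].
- Transverse Lyapunov exponents are a standard tool for attractors in an invariant subspace [12].

These works do not follow a finite network at extensive load through such an instability. The rigorous results known to us for iterations with random matrices reach at most logarithmic times, or use Gaussian disorder together with a stability property [13].

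Here we prove recursion relations that remain valid through the instability, and use them to show that the conjecture holds for sufficiently dense samples and fails for sparse ones. The connectivity is $C=N^\gamma$ with $23/24<\gamma<1$. Thus $C/N\to0$, as Ref. [5] requires, but the regime $C\ll\ln N$ of Ref. [1] is not covered. Times are limited to a small power of $N$, and the verdict on the conjecture concerns error-free samples, the case plotted in Ref. [5], under a condition on the gain.

The proof uses a Lindeberg comparison of path densities, in the spirit of Ref. [14], and Gaussian conditioning [15]. Its main point is that every overlap is amplified by the same response matrix. The overlaps have a bounded sum of squares, so this amplification is limited, and no single concept can emerge from the background.

We define the model in Section II and prove the recursion relations in Section III. The last section treats memory and chaos.

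## II. The model

Fix $s\ge1$, $\alpha>0$ and $23/24<\gamma<1$, and put $C=N^\gamma$, $p=\lfloor\alpha C\rfloor$. The concepts $\xi_i^\mu=\pm1$, $\mu\le p$, are uniformly distributed. Each has $s$ samples

$$\eta_i^{\mu\rho}=\xi_i^\mu\lambda_i^{\mu\rho},\qquad \lambda_i^{\mu\rho}\in\{0,\pm1\},\qquad \langle\lambda_i^{\mu\rho}\rangle=b,\qquad\langle(\lambda_i^{\mu\rho})^2\rangle=a,$$

with $0<b\le a\le1$. If $s>1$ we exclude $b=1$, for which all samples coincide. The connections $c_{ij}\in\{0,1\}$ have mean $C/N$. All the $\xi$, $\lambda$ and $c_{ij}$ are independent and fixed in time. With $\eta_i=(\eta_i^{\mu\rho})\in\mathbb R^{ps}$, the dynamics is

$$\sigma_{i,t+1}=F(h_{it}),\qquad h_{it}=\frac1C\sum_{j\ne i}c_{ij}(\eta_i\cdot\eta_j)\sigma_{jt}.\tag{1}$$

The function $F$ is odd, takes values in $\{0,\pm1\}$, has finitely many jumps, and satisfies $F(0^+)=1$. Examples are the reverse wedge of Ref. [4] and the function of Ref. [5],

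$$F_\theta(h)=\operatorname{sgn}(h)\,\mathbf 1_{|h|<\theta}.$$

The seed is the first concept. The triples $(\xi_i^1,\lambda_i^1,\sigma_{i0})$ are i.i.d. with a fixed law and independent of the remaining disorder. Here $\sigma_{i0}\in\{0,\pm1\}$ is not identically zero.

The covariance of $\eta_i^\mu\in\mathbb R^s$ is $\Sigma=(a-b^2)I+b^2\mathbf 1\mathbf 1^{\top}$. Its eigenvalues are $\kappa=a+(s-1)b^2$, in the direction $\mathbf 1$, and $\kappa'=a-b^2$ in the orthogonal directions. We put $r=\operatorname{tr}\Sigma^2$ and let $\Sigma$ act blockwise on longer vectors. The usual order parameters are

$$u_t^\mu=\frac1N\sum_i\eta_i^\mu\sigma_{it},\qquad M_t^\mu=\frac1N\sum_i\xi_i^\mu\sigma_{it},\qquad Q_t=\frac1N\sum_i\sigma_{it}^2 .$$

For the seed we write $x_t=u_t^1$ and $M_t=M_t^1$. We add the *cross-talk* and the total variance,

$$q_t=\sum_{\mu\ge2}u_t^\mu\cdot\Sigma u_t^\mu,\qquad V_t=\alpha rQ_t+q_t .$$

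Initially $q_t$ is of order $\beta^2$, where $\beta=\sqrt{p/N}\to0$.

Let $Z$ be standard normal, and let $\langle\cdot\rangle$ average over $Z$ and $\lambda=(\lambda^1,\dots,\lambda^s)$. Define

$$g(h,V)=\langle F(h+\sqrt V Z)\rangle,\qquad \chi_t=\langle\partial_hg(\lambda\cdot x_t,V_t)\rangle .$$

The letters $c,K$ denote positive constants that depend only on the fixed data and may change from line to line. Given a time horizon $T\ge\ln N$, the symbol $O^*(y)$ denotes a quantity of Euclidean norm at most $T^Ky$.

## III. Diluted dynamics

**Theorem 1.** *In the model of Section II there are $c,c_1>0$ such that, for any $\ln N\le T\le N^c$, the following hold simultaneously at all times up to $T$, with probability tending to one.*

*(i) $|M_t^\mu|+|u_t^\mu|\le\beta$ for every $\mu\ge2$.*

*(ii) $c\le V_t\le K$, and*

$$\begin{aligned}
x_{t+1}&=\langle\lambda\,g(\lambda\cdot x_t,V_t)\rangle+O^*(\beta\sqrt{q_t}),\\
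M_{t+1}&=\langle g(\lambda\cdot x_t,V_t)\rangle+O^*(\beta\sqrt{q_t}),\\
Q_{t+1}&=\langle F^2(\lambda\cdot x_t+\sqrt{V_t}Z)\rangle+O^*(\beta\sqrt{q_t}),\\
\sqrt{q_{t+1}}&=\kappa|\chi_t|\sqrt{q_t}+O^*(\beta^{c_1}).
\end{aligned}\tag{2}$$

*(iii) There are numbers $\mathcal G_t\ge1$, with $\mathcal G_0=1$, such that*

$$T^{-K}\le\frac{q_t}{\beta^2\mathcal G_t^2}\le T^K,\qquad \mathcal G_{t+1}^2=1+\big(\kappa|\chi_t|+O^*(\beta)\big)^2\mathcal G_t^2 .\tag{3}$$

Setting $q=0$ and dropping the errors in (2) gives what we call the *standard relations*. For $x=am\mathbf 1$ they are those of Ref. [5], before the Gaussian approximation in $s$ made there. By (3), $q_t=O^*(\beta^2K^t)$, so the network follows the standard relations within $o(1)$ up to a small multiple of $\ln N$.

For the proof put

$$\tau=N^{-1/12},\qquad\tau_1=N^{-5/8},\qquad\varepsilon=(\tau N)^{-1/2}.$$

Since $23/24<\gamma<1$, both $\beta$ and $\sqrt\tau/\beta^2$ decay as powers of $N$. We choose the horizon exponent so small that they still vanish when multiplied by any of the finitely many powers of $T$ that occur. We use standard tail bounds for sums of independent variables and for singular values of sub-Gaussian matrices [16].

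### Reduction to Gaussian disorder

For $i\ne j$ put

$$W_{ij}=\Big(\frac{c_{ij}}C-\frac1N\Big)\eta_i\cdot\eta_j,\qquad \Delta_{ij}=\frac{(\eta_i\cdot\eta_j)^2}{pr}-1,$$

with $W_{ii}=0$ and $\Delta_{ii}=-1$. Then

$$h_{it}=\eta_i\cdot u_t-|\eta_i|^2\sigma_{it}/N+(W\sigma_t)_i .$$

Given $\eta$, the $W_{ij}$ are independent and centered. Their variances are $\alpha'(1+\Delta_{ij})/N$, where $\alpha'=r(p/C)(1-C/N)=\alpha r+O(\beta^2)$.

Call the $N\times ps$ matrix $\eta$ *regular* if

$$\|\eta\|_{\rm op}\le K\sqrt N,\qquad |\eta_i\cdot\eta_j-psa\,\delta_{ij}|\le\sqrt p\ln N,\qquad\|\Delta\|_{\rm op}\le N^{3/4}\ln N .$$

This holds with probability tending to one. Only the last bound needs an argument. For $i\ne k$, the products $\Delta_{ij}\Delta_{jk}$, $j\ne i,k$, have bounded second moments and are independent given $\eta_i,\eta_k$. Their conditional mean is

$$\Big(\frac{\eta_i\cdot\Sigma\eta_i}{pr}-1\Big)\Big(\frac{\eta_k\cdot\Sigma\eta_k}{pr}-1\Big)+2\Big(\frac{\eta_i\cdot\Sigma\eta_k}{pr}\Big)^2+O(1/p),$$

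which has $L^2$ norm $O(1/p)$. Hence $E\operatorname{tr}\Delta^4\le K(N^3+N^4/p^2)\le KN^3$, and Markov's inequality applies.

Fix a set $A\ni1$ of concepts, with complement $B$. Put $A'=A\setminus\{1\}$ and $w_t=u_t^{A'}$. We observe the network through

$$\begin{aligned}
v_t&=u_t^B+\tau_1\ell'_t,\\
y_t&=\eta^Au_t^A+\eta^Bv_t-sa\beta^2\sigma_t+W\sigma_t+\tau\ell_t .
\end{aligned}\tag{4}$$

The entries of $\ell_t,\ell_t'$ are independent with the logistic density $\psi$, which satisfies $|\psi^{(k)}|\le K\psi$ for $k\le3$. They play no part in the dynamics (1).

A *record* of length $n$ is the list $(\xi^A,\lambda^A,\sigma_0,v_0,y_0,\dots,y_{n-1},\sigma_n,v_n)$. It is *moderate* if $\|v_t\|\le K$ and $|v_t^\mu|\le2\varepsilon$ throughout. A pair $(i,t)$, $t<n$, is *marginal* if $y_{it}$ lies within $\tau\ln^2N$ of a jump of $F$. Let $D$ be the number of marginal pairs. Let $\Omega_A$ be the event that $\eta$ is regular and $|y_{it}-h_{it}|\le\tau\ln^2N$ for all $i$ and $t\le T$.

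The comparison law $P_A$ generates records by (4), with three changes.

- $\eta^B$ is replaced by $X\Sigma^{1/2}$, also in the definition of $u^B_t$.
- $W$ is replaced by $\sqrt{\alpha'/N}\,G$. The matrices $X,G$ have independent standard normal entries.
- The new state is $\sigma_{i,t+1}=F(y_{it})$, except at marginal pairs, where it is uniform on $\{0,\pm1\}$.

**Lemma 1.** *For any set $\mathcal E$ of moderate records of length $n\le T$,*

$$P(\mathcal E\cap\Omega_A)\le e^{O^*(\tau N)}E_A[3^D\mathbf 1_{\mathcal E}].$$

*Proof.* Fix a record, and solve (4) for $\ell,\ell'$ as functions of $(W,\eta^B)$, reading the states $\sigma_t$ from the record. Let $\mathcal L(W,\eta^B)$ be the product of the corresponding noise densities.

On $\Omega_A$ only records with $\sigma_{i,t+1}=F(y_{it})$ at all non-marginal pairs occur. Given $(\xi^A,\lambda^A,\sigma_0)$, the density of such a record on $\Omega_A$ is at most $E[\mathbf 1_{\rm regular}\mathcal L]$. Its density under $P_A$ is $3^{-D}$ times the Gaussian average of $\mathcal L$. It remains to compare these two averages.

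Suppose that a positive function $f$ has $k$th derivatives bounded by $\omega^kf$ for $k\le3$. Let $Y$ be centered with $\omega|Y|\le1$, and let $Y'$ be centered Gaussian with the same covariance. Taylor's formula and $e^{-\omega|y|}\le f(y)/f(0)\le e^{\omega|y|}$ give

$$Ef(Y)\le\exp(K\omega^3E|Y|^3)\,Ef(Y').\tag{5}$$

The hypothesis on $f$ is preserved by averaging over other variables.

First fix a regular $\eta$ and apply (5) to each $W_{ij}$. Here $\omega=KT/\tau$ and $E|W_{ij}|^3=O^*(N^{-1}C^{-1/2})$. The exponents sum to $O^*(N\tau^{-3}C^{-1/2})$.

Next make the variances equal. In row $i$ this changes the covariance of $(W\sigma_t)_i$ and $(W\sigma_k)_i$ by $\alpha'N^{-1}\sum_j\Delta_{ij}\sigma_{jt}\sigma_{jk}$. The absolute changes, summed over $i$, are at most $\alpha'\|\Delta\|_{\rm op}$. Second derivatives of $\mathcal L$ in these fields are bounded by $K\tau^{-2}\mathcal L$. Linear interpolation of the covariances therefore changes $\ln E\mathcal L$ by $O^*(\tau^{-2}N^{3/4})$.

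Finally drop the indicator of regularity and apply (5) to each $\eta_i^\mu$, $\mu\in B$, with

$$\omega=KT\Big(\max_t|v_t^\mu|/\tau+1/(N\tau_1)\Big).$$

Since the record is moderate, the exponents sum to $O^*(N\varepsilon\tau^{-3}+N^2(N\tau_1)^{-3})$. All three costs are $O^*(\tau N)$. ∎

Let $S_n=(\sigma_t\cdot\sigma_k/N)_{t,k\le n}$, and consider the property

$$H_n:\qquad S_n\succeq T^{-3}I,\qquad\|w_t\|\le\tau^{1/4}\quad(t\le n).$$

We take $H_{-1}$ to be always true. Call a record *good* if it satisfies (i) for $\mu\in A'$, and satisfies (ii) and (iii) with $v_t$ in place of $u_t^B$.

**Lemma 2.** *Let $|A|\le T^2\tau N$ and $n\le T$. Then $E_A[9^D\mathbf 1_{H_{n-1}}]\le e^{O^*(\tau N)}$.*

*Moreover, fix $K_0$ and put $\Lambda=T^{K_0}\tau N$. Outside an event of $P_A$-probability $e^{-\Lambda}$, every moderate record of length $n$ satisfying $H_{n-1}$ is good and satisfies $H_n$. The constants in this second assertion may depend on $K_0$, but not on $A$ or $n$.*

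*Proof of Theorem 1 from the lemmas.* Consider the moderate records that satisfy $H_{n-1}$ but violate the conclusion of Lemma 2. By both lemmas and the Cauchy–Schwarz inequality, their probability on $\Omega_A$ is at most $\exp(T^K\tau N-\Lambda/2)$, with $K$ independent of $K_0$. There are $e^{O^*(\tau N)}$ choices of $(A,n)$. For $K_0$ large, with probability tending to one, no violation occurs for any of them.

Let $A_*$ consist of the seed and all $\mu$ with $\max_{t\le T}|u_t^\mu|>\varepsilon$. Regularity gives $\|u_t\|\le K$, so $|A_*|\le KT\tau N$.

The set $A_*$ is independent of $\ell,\ell'$. Hence, with probability tending to one, $|\tau_1\eta_i^B\cdot\ell'_t|\le\tau$ for all $i,t$, and all the logistic variables are at most $\frac12\ln^2N$ in size. Then $\Omega_A$ holds and the record is moderate, for $A=A_*$ and for every $A=A_*\cup\{\mu\}$.

By induction on $n$, all these records are good. This gives (i). Replacing $v_t$ by $u_t^B$ changes $\sqrt{q_t}$, $V_t$ and $\chi_t$ by $O(\sqrt\tau)$, which is absorbed in (2) and (3). ∎

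### Proof of Lemma 2

*Step 1: conditioning.* Put $\hat v_t=\Sigma^{1/2}v_t$. Let $e_0,e_1,\dots$ and $f_0,f_1,\dots$ be the Gram–Schmidt bases of the $\sigma_t$ and the $\hat v_t$. When a vector adds no new direction, choose any new unit vector. Reveal $X^\top e_0,Xf_0,Ge_0,X^\top e_1,\dots$ in this order.

At each stage the unrevealed part of either matrix is still standard Gaussian. After padding with independent normal variables, we obtain

$$\begin{aligned}
X^\top e_k&=z_k'+\sum_{l<k}f_l\,(e_k\cdot z_l-f_l\cdot z_k'),\\
Xf_k&=z_k+\sum_{l\le k}e_l\,(f_k\cdot z_l'-e_l\cdot z_k),\qquad Ge_k=\bar z_k .
\end{aligned}\tag{6}$$

Each of $z_k',z_k,\bar z_k$ is a standard Gaussian vector independent of everything preceding it.

If $S_t\succeq T^{-3}I$, then $\bar z_t$ enters $y_t$ with a coefficient of size at least $cT^{-3/2}$. Given the other terms, the pairs $(i,t)$ are then marginal independently, each with probability $O^*(\tau)$. Multiplying the conditional expectations proves the bound on $9^D$.

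Outside an event of probability $e^{-\Lambda}/2$, we also have the following.

(a) $\|\eta^A\|_{\rm op},\|z_k\|,\|\bar z_k\|\le K\sqrt N$, $\|z_k'\|\le K\sqrt p$ and $\|\ell_t'\|_1\le KN$.

(b) The numbers $e_l\cdot z_k$ $(l\le k)$, $f_l\cdot z_k'$ $(l<k)$ and $\ell_t'\cdot\Sigma^{1/2}z_k'/\|\ell_t'\|$ $(k\le t)$ are $O^*(\sqrt{\tau N})$.

(c) For each $\mathbf e$ in a fixed orthonormal eigenbasis of $\Sigma$, the $|B|\times(n+1)$ matrix $(\mathbf e\cdot z_k'^\mu)$ has all its singular values in $[\sqrt p/2,2\sqrt p]$.

(d) The number of pairs with $|\ell_{it}|>\frac12\ln^2N$ is $O^*(\tau N)$, and so is $D$ on $H_{n-1}$.

Assume from now on that the record is moderate and satisfies $H_{n-1}$. For $l<n$, the vector $e_l$ is then a combination of $\sigma_0,\dots,\sigma_l$ with coefficients $O^*(N^{-1/2})$. Put $P_{tk}=f_k\cdot\hat v_t$ and $\bar P_{tk}=\sqrt{\alpha'/N}\,e_k\cdot\sigma_t$. For $t<n$, Eq. (6) gives

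$$y_{it}=\eta_i^1\cdot x_t+\eta_i^{A'}\cdot w_t+\zeta_{it}+\sum_{k\le t}\Gamma_{tk}\sigma_{ik}+\tau\ell_{it},\tag{7}$$

where

$$\zeta_{it}=\sum_{k\le t}(P_{tk}z_{ki}+\bar P_{tk}\bar z_{ki}),\qquad\Gamma_{tk}=O^*(\delta_t),\qquad\delta_t=\beta\|v_t\|+\beta^2 .$$

For $t\le n$, Eq. (6) and (b) give

$$\frac{X^\top\sigma_t}N=Y_t+\sum_{l<t}f_l\,\frac{\sigma_t\cdot z_l}N+O^*(\sqrt\tau),\qquad Y_t=\frac1N\sum_{k\le t}(e_k\cdot\sigma_t)z_k' .\tag{8}$$

*Step 2: a single-neuron process.* For deterministic values of $(x,w,P,\bar P,\Gamma)$ define $\Theta_{i0}=\sigma_{i0}$ and

$$\Theta_{i,t+1}=F\Big(\eta_i^1\cdot x_t+\eta_i^{A'}\cdot w_t+\zeta_{it}+\sum_{k\le t}\Gamma_{tk}\Theta_{ik}\Big).$$

These processes are i.i.d. over $i$. Restrict the parameters to a grid of mesh $N^{-2}$ in $[-N,N]$, which leaves $e^{O^*(\tau N)}$ choices. Concentration and a union bound show that, outside probability $e^{-\Lambda}/2$, the empirical averages of

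$$\Theta_t\Theta_k,\qquad\Theta_tz_l,\qquad\Theta_t\xi^\mu\ (\mu\in A),\qquad\Theta_t\eta^A$$

are within $O^*(\sqrt\tau)$ of their expectations at every grid point. For the last, vector-valued average, we test against a $1/2$-net of the unit sphere.

Now take the grid point nearest to the actual parameters. Rounding changes the fields by at most $1/N$, and its effect below is absorbed in the errors. By (7) and induction on $t$, we have $\Theta_{it}=\sigma_{it}$ for all $t\le n$ at every site not involved in (d). By Cauchy–Schwarz, the same four averages formed with $\sigma$ are also within $O^*(\sqrt\tau)$ of the single-neuron expectations.

*Step 3: the expectations.* The vector $\zeta=(\zeta_t)_{t<n}$ is Gaussian with covariance

$$\mathcal V=\alpha'S_{n-1}+(\hat v_t\cdot\hat v_k)_{t,k}\succeq\alpha'T^{-3}I,$$

up to rounding. Let $\Theta^\phi$ be the process in which $(\eta^{A'}\cdot w_t)_{t<n}$ is replaced by a constant vector $\phi$. This only shifts $\zeta$. So the expectation of any bounded function of $(\Theta^\phi,\xi^1,\lambda^1)$ has $\phi$-derivatives $O^*(1)$ up to order three. Define the strictly lower triangular matrix

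$$R_{tk}=\partial_{\phi_k}E\Theta_t^\phi\big|_{\phi=0}=E[\Theta_t^0(\mathcal V^{-1}\zeta)_k],\qquad 0\le k<t\le n .$$

Gaussian integration by parts gives $E[\Theta_t^\phi z_l]=\sum_kP_{kl}\,\partial_{\phi_k}E\Theta_t^\phi$.

The actual shift $\phi=(\eta^{A'}\cdot w_t)_t$ is centered, independent of the other inputs, and has $L^4$ norm $O^*(\tau^{1/4})$. Taylor expansion therefore gives

$$\begin{aligned}
E[\Theta_tz_l]&=\sum_kR_{tk}P_{kl}+O^*(\sqrt\tau),\\
E[\Theta_t\eta^{A'}]&=\Sigma\sum_kR_{tk}w_k+O^*(\sqrt\tau),\\
E[\Theta_t\xi^\mu]&=O^*(\max_k\|w_k\|)\qquad(\mu\in A').
\end{aligned}\tag{9}$$

The second line is obtained by testing against an arbitrary unit vector. Likewise, setting $\phi=0$ changes the expectations of $\Theta_t\Theta_k$, $\Theta_t\xi^1$ and $\Theta_t\eta^1$ by $O^*(\sqrt\tau)$.

Next drop $\Gamma$, and put $\tilde\Theta_0=\sigma_0$, $\tilde\Theta_{t+1}=F(\eta^1\cdot x_t+\zeta_t)$. The variables $\Theta^0_{t+1}$ and $\tilde\Theta_{t+1}$ differ only if this field is within $O^*(\delta_t)$ of a jump, which has probability $O^*(\delta_t)$. Also $\operatorname{Var}\zeta_t=V_t+O(\beta^2)$.

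This proves the first three lines of (2) with errors $O^*(\delta_t)$. Truncating $(\mathcal V^{-1}\zeta)_k$ at $\ln N$ standard deviations gives in the same way

$$R_{t+1,k}=\chi_t\mathbf 1_{k=t}+O^*(\delta_t).\tag{10}$$

We have $|\lambda\cdot x_t|\le s\sqrt{Q_t}\le K\sqrt{V_t}$ and $V_t\le K$. Since $F^2=1$ on a punctured neighborhood of zero, it follows that $Q_{t+1}\ge c$. Also $Q_0\ge c$. Hence $c\le V_t\le K$ and $|\chi_t|\le K$ at all times.

*Step 4: the states remain linearly independent.* Write $\zeta=\zeta'+\nu\zeta''$, with $\zeta''$ an independent standard Gaussian vector and $\nu^2=\alpha'T^{-3}/4$. Given $(\sigma_0,\eta^1,\zeta')$, the variables $\tilde\Theta_1,\dots,\tilde\Theta_n$ are independent.

With probability at least $c\nu$ we have $|\eta^1\cdot x_t+\zeta_t'|\le\nu$. On this event the jump of $F$ at zero gives $\tilde\Theta_{t+1}$ a conditional variance of at least $c$. So for every $d\in\mathbb R^{n+1}$,

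$$E\Big(\sum_{t\ge0}d_t\tilde\Theta_t\Big)^2\ge c\nu\sum_{t\ge1}d_t^2 .$$

Also $d_0^2E\sigma_0^2\le2E(\sum_td_t\tilde\Theta_t)^2+2T\sum_{t\ge1}d_t^2$. Hence the second-moment matrix of $\tilde\Theta$ is at least $cT^{-5/2}I$. It differs from $S_n$ by $O^*(\beta)$, so $S_n\succeq T^{-3}I$.

*Step 5: all overlaps obey one linear equation.* Equations (8) and (9) give, for $t\le n$,

$$\begin{aligned}
u_t^B&=\Sigma\sum_{k<t}R_{tk}v_k+\Sigma^{1/2}Y_t+O^*(\sqrt\tau),\\
w_t&=\Sigma\sum_{k<t}R_{tk}w_k+O^*(\sqrt\tau).
\end{aligned}\tag{11}$$

We may replace $u_t^B$ by $v_t$ on the left. To see this, put $d=\tau_1\ell_t'=v_t-u_t^B$ and substitute (11) in $\|d\|^2=d\cdot(v_t-u_t^B)$. Since the record is moderate, (a) and (b) give

$$\|d\|^2=O^*(\varepsilon\tau_1N+\sqrt\tau\|d\|).$$

As $\varepsilon\tau_1N=\tau$, we get $\|d\|=O^*(\sqrt\tau)$.

Let $U_t$ and $U_t'$ be the rows of $(I-\kappa R)^{-1}$ and $(I-\kappa'R)^{-1}$, with norms $\mathcal G_t,\mathcal G_t'\ge1$. For $s=1$ omit all primed quantities. Project (11) on $\mathbf e=\mathbf 1/\sqrt s$ in each block and solve:

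$$v_t^{\mathbf e}=\sqrt\kappa\sum_kU_{tk}Y_k^{\mathbf e}+O^*(\sqrt\tau\,\mathcal G_t).$$

By (c), the norm of the sum is within a factor two of $\beta(U_tS_nU_t^\top)^{1/2}$. Step 4 then gives

$$T^{-K}\beta\mathcal G_t\le\|v_t^{\mathbf e}\|\le T^K\beta\mathcal G_t.\tag{12}$$

The same holds with $\mathcal G_t'$ for the other eigenvectors. Since $\|v_t\|\le K$, we conclude that

$$\mathcal G_t,\ \mathcal G_t'=O^*(1/\beta).$$

Solving the second line of (11) now gives $\|w_t\|=O^*(\sqrt\tau/\beta)$. This is smaller than both $\tau^{1/4}$ and $\beta$ by a power of $N$. Together with Step 4 it proves $H_n$, and together with (9) it proves (i) for $\mu\in A'$.

*Step 6: the amplification.* The row $U_{t+1}$ is the sum of the $(t+1)$st coordinate vector and $\kappa\sum_{k\le t}R_{t+1,k}U_k$. These two vectors are orthogonal. From (10) and (12),

$$\mathcal G_{t+1}^2=1+(\kappa|\chi_t|\mathcal G_t+E_t)^2,$$

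and similarly with primes. Here

$$|E_t|,|E_t'|\le\beta_1(\mathcal G_t+\mathcal G_t')\le L_1,\qquad\beta_1=O^*(\beta),\quad1\le L_1=O^*(1).$$

For $s>1$ we must show that the primed term is dominated. Since $\kappa'<\kappa$, we can choose $\vartheta<1$ such that $\kappa'|\chi|\le(1-c)(\kappa|\chi|)^\vartheta$ for all $|\chi|\le K$. Put $L_2=T^2L_1$. We claim that

$$\mathcal G_t'\le L_2\mathcal G_t^\vartheta .$$

This holds at $t=0$. If it holds at $t$, then $\mathcal G_t'\le\mathcal G_t+L_2^{1/(1-\vartheta)}$, so $|E_t|\le2\beta_1\mathcal G_t+o(1)$. There are two cases.

- If $|\chi_t|\le T\beta_1$, then $\mathcal G_{t+1}'\le1+(\kappa'T+1)L_1\le L_2$.
- Otherwise $\mathcal G_{t+1}\ge(1-o(1))\kappa|\chi_t|\mathcal G_t$, and
$$\mathcal G_{t+1}'\le1+L_1+(1-c)L_2(\kappa|\chi_t|\mathcal G_t)^\vartheta\le L_2\mathcal G_{t+1}^\vartheta .$$

The claim follows. It gives (3), and hence $\delta_t=O^*(\beta\sqrt{q_t})$.

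It also shows that $\sqrt{q_t}=\sqrt\kappa\,\|v_t^{\mathbf e}\|+O^*(\beta^{1-\vartheta})$. Equations (10) and (11) give $v_{t+1}^{\mathbf e}=\kappa\chi_tv_t^{\mathbf e}+O^*(\beta)$. This proves the last line of (2) with $c_1=1-\vartheta$, or $c_1=1$ if $s=1$. ∎

## IV. Attractors and conclusions

We now take $F=F_\theta$ and error-free samples, $a=b$. Then $\lambda^\rho\in\{0,1\}$, and $L=\sum_\rho\lambda^\rho$ counts the samples that show a given site of the concept. We assume that weak cues are amplified:

$$\kappa\sqrt{\frac2{\pi\alpha r}}\Big(1-e^{-\theta^2/(2\alpha r)}\Big)>1.\tag{13}$$

**Theorem 2.** *In the model of Section II, let $F=F_\theta$ and $a=b$, assume (13), and let every coordinate of $E[\eta_i^1\sigma_{i0}]$ be positive. Then the standard relations predict $\inf_{t\ge1}M_t>0$. For the network there is $c>0$ such that the following hold with probability tending to one.*

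*(a) If $\langle L^4\rangle<3\langle L^2\rangle^2$, then $M_t\ge c$ for all $1\le t\le N^c$.*

*(b) If $3\kappa P(L>0)<a$, then for each fixed $\epsilon>0$ there is a constant $K_\epsilon$ such that $|M_t|\le\epsilon$ for all $K_\epsilon\ln N\le t\le N^c$.*

*In both cases every other overlap is at most $\beta$ in size up to time $N^c$. For $s=1$ the two conditions are $a>1/3$ and $a<1/3$.*

*Proof.* Apply Theorem 1 with $T=N^c$, taking $c$ so small that the errors in (2) are $o(T^{-4})$. A prime on $x$, $\bar x$, $M$ or $d$ will denote one step of (2) without errors, and $\bar x=s^{-1}\sum_\rho x^\rho$. All estimates are uniform for $c\le V\le K$ and $|x|\le K$.

Let $\varphi_V$ be the centered normal density of variance $V$. Then

$$g(h,V)=\int_0^\theta[\varphi_V(y-h)-\varphi_V(y+h)]\,dy=\int_0^\infty\frac{\sin kh}k\,\Omega_V(k)\,dk,\tag{14}$$

where

$$\Omega_V(k)=\frac2\pi(1-\cos k\theta)\,e^{-Vk^2/2}\ge0 .$$

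The second form gives $g=g_1h-g_3h^3/6+O(h^5)$ with $g_3>0$. The coefficient

$$g_1=\sqrt{2/(\pi V)}\,(1-e^{-\theta^2/(2V)})$$

is decreasing in $V$. The first form shows that $g>0$ for $h>0$. Two facts follow.

(A) If $x$ is in the nonnegative orthant, then $M'$ and all coordinates of $x'$ are at least $c\bar x$.

(B) By (13) and $V\le\alpha r+q$, there is $c_0>0$ such that $|x|+\sqrt q\le c_0$ implies $\kappa\chi\ge1+c_0$. In the orthant it also implies $\bar x'\ge(1+c_0)\bar x$.

The bounds on $V$ hold along the standard relations too, by the argument at the end of Step 3. So (A) and (B) prove the assertion about those relations. For the network, (A) keeps $x_t$ in the orthant as long as $\bar x_{t-1}\ge1/T$.

*Retention.* In the orthant, $d=|x-\bar x\mathbf 1|/\bar x$ is bounded. Expanding for small $\bar x$ gives $d'\le(\kappa'/\kappa)d+O(\bar x^2)$ and

$$\frac{\bar x'}{\kappa\chi\bar x}=1+\frac{g_3}{6g_1}\,\bar x^2\Big[3\langle L^2\rangle-\frac{\langle L^4\rangle}{\langle L^2\rangle}+O(d)\Big]+O(\bar x^4).$$

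Under (a) there are therefore constants $k_0$ and $x_*<\bar x_0$ with the following property. Once $\bar x$ has spent $k_0$ consecutive steps below $x_*$, and for as long as it stays there,

$$\bar x'\ge\kappa|\chi|\,\bar x\,(1+c\bar x^2).\tag{15}$$

Consider any excursion below $x_*$. During its first $k_0$ steps, (A) bounds $\bar x$ below by a constant. At their end $\sqrt q\le K_1\bar x$, with $K_1$ the same for all excursions.

This inequality persists through the excursion, by (15) and the last line of (2). Indeed, as long as $\bar x$ exceeds any fixed positive constant, the margin in (15) absorbs the errors. By (B), $\bar x$ then increases whenever $(s+K_1)\bar x\le c_0$. By (A), it falls by at most a constant factor in one step. By induction in time $\bar x_t\ge c$ throughout, and (A) gives $M_{t+1}\ge c$.

*Loss.* We first prove an inequality opposite to (15), valid on the whole bounded part of the orthant. Put $H=k\,\lambda\cdot x\ge0$. Then $\langle H\rangle=ksa\bar x$ and $\langle LH\rangle=ks\kappa\bar x$. By (14),

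$$\kappa\chi\bar x-\bar x'=\frac1s\int_0^\infty\frac{\Omega_V(k)}k\Big[\langle L(H-\sin H)\rangle-\langle LH\rangle\langle1-\cos H\rangle\Big]dk .$$

The function $\Psi(H)=1-\cos\min(H,\pi)$ is nondecreasing, is at least $1-\cos H$, and satisfies

$$H-\sin H\ge H\Psi(H)/3 .$$

For $H\ge\pi$ this follows from $H-1\ge2H/3$. For $H\le\pi$ it is the Cusa–Huygens inequality: $H(2+\cos H)-3\sin H$ vanishes at zero with its first two derivatives, and its third derivative is $H\sin H\ge0$.

Since $H=0$ when $L=0$, Chebyshev's association inequality on the event $L>0$ gives

$$\langle L(H-\sin H)\rangle\ge\frac13\langle H\Psi(H)\rangle\ge\frac{\langle H\rangle\langle\Psi(H)\rangle}{3P(L>0)} .$$

The bracket in the integral is thus at least $[1/(3P(L>0))-\kappa/a]\langle H\rangle\langle\Psi(H)\rangle$. Under (b) we obtain $\kappa\chi\bar x-\bar x'\ge c\bar x^3$. With (A) this gives

$$\chi\ge c,\qquad\bar x'\le\kappa\chi\bar x\,(1-c\bar x^2).\tag{16}$$

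Let $t_1$ be the first time at which $\bar x<1/T$, or $T$ if there is none. Before $t_1$, the margin in (16) absorbs the errors. By (A), (B) and $\chi\ge c$, the sum $\bar x+\sqrt q$ grows when it is small and falls by at most a constant factor per step. So it stays above some constant $2c_2$ up to $t_1$.

Fix a small $\epsilon>0$. By (3), $\prod_{j<t}\kappa\chi_j\le2\mathcal G_t=O^*(1/\beta)$ for $t\le t_1$. As long as $\bar x>\epsilon$, Eq. (16) therefore gives

$$\bar x_t\le T^K\beta^{-1}e^{-c\epsilon^2t}.$$

Hence $\bar x\le\epsilon$ at some time $t_2\le K\epsilon^{-2}\ln N$, and then $\sqrt q\ge c_2$.

By (16), the ratio $\bar x/\sqrt q$ does not increase at any step before $t_1$ at which $\sqrt q\ge c_2$. Since $q\le K$, induction gives $\bar x\le K\epsilon\le c_2$ and $\sqrt q\ge c_2$ on all of $[t_2,t_1]$.

After $t_1$ we no longer use the orthant. As long as $|x|=O(1/T)$ we have $\chi\ge c$, and (B) keeps $q$ bounded below. The expansion of $g$ gives $|x_{t+1}|\le\kappa\chi_t|x_t|+O(T^{-3})$. Thus $|x|/\sqrt q$ gains $O(T^{-3})$ per step and remains $O(1/T)$ up to time $T$. Finally $|M_{t+1}|\le K|x_t|+o(1)$, and rescaling $\epsilon$ proves (b). ∎

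The theorem assumes nothing about the type of attractor. At the chaotic point of Ref. [5], with $s=20$, $a=b=0.41$, $\alpha=0.01$ and $\theta=1$, the left side of (13) is about $7.4$ and $\langle L^4\rangle/\langle L^2\rangle^2\approx1.26$. There the conjecture holds, for our range of connectivities and times. Condition (b) holds whenever $sa\le1/4$.

Both outcomes occur in non-steady regimes. Take $s=1$, $\theta<a<1$ and $\alpha$ small, so that (13) holds. A fixed point of the standard relations with $x>0$ solves $x=ag(x,V)$, which forces $x=\theta+O(\sqrt V)$. As $\alpha\to0$, $\partial x'/\partial x\to-\infty$ there, while $\partial Q'/\partial Q$ stays bounded. The trace of the Jacobian diverges, so every such fixed point is unstable. For $a<1/3$ this is a counterexample to the conjecture.

The standard relations can fail even when the seed is retained. For $s=1$ and $x\ge0$,

$$\chi\ge(2-3a)\varphi_V(0)-2\varphi_V(\theta).$$

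If $1/3<a<2/3$ and $\alpha$ is small, then $\kappa\chi\ge2$ whenever $q$ is below a certain constant. By (3), $q$ cannot stay below that constant for more than $K\ln N$ consecutive steps.

Our last result shows that chaos itself drives the cross-talk.

**Theorem 3.** *In the model of Section II the following hold with probability tending to one.*

*(a) For $\ln N\le T\le N^c$,*

$$\frac1T\sum_{t<T}\ln(\kappa|\chi_t|)\le K\Big(\frac{\ln N}T+\frac{\ln T}{\ln N}\Big).$$

*(b) Let $s=a=b=1$, $\sigma_{i0}=\pm1$, and $F^2=1$ away from its jumps. Let $m_t$ be the orbit of $f(m)=g(m,\alpha)$ from $m_0=E[\xi_i^1\sigma_{i0}]$, and suppose that*

$$\frac1t\sum_{j<t}\ln|f'(m_j)|\to\lambda_L>0 .$$

*Put $t_*=\ln(N/C)/(2\lambda_L)$. For fixed $0<\epsilon<1$ and $t=\lfloor(1-\epsilon)t_*\rfloor$,*

$$q_t=(C/N)^{\epsilon+o(1)},\qquad|M_t-m_t|\le(C/N)^{\epsilon+o(1)}.$$

*Proof.* (a) Let $\beta_2=O^*(\beta)$ bound the error in (3). Call $t$ a reset if $\kappa|\chi_t|\le T\beta_2$. At other times $\mathcal G_{t+1}\ge(1-1/T)\kappa|\chi_t|\mathcal G_t$.

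A stretch without resets therefore contributes at most $\ln(1/\beta)+K\ln T$ to the sum. It also contributes at most $K$ times its length. A reset contributes at most $\ln\beta+K\ln T$.

So a stretch together with the reset that ends it contributes at most $K\ln T$, and contributes nothing positive unless its length exceeds $c\ln N$. Summing, and adding the final stretch, proves (a).

(b) Take $T=\ln^2N$. Uniformly in $k\le t\le t_*$,

$$\prod_{k\le j<t}|f'(m_j)|=e^{\lambda_L(t-k)}N^{o(1)}.$$

In particular $|f'(m_j)|\ge N^{-o(1)}$. Put $d_j=|M_j-m_j|$, so that $d_0\le\beta^2$, and fix $0<\epsilon'<\epsilon(1-\gamma)/2$.

As long as $d_j,q_j\le N^{-\epsilon'}$, we have $\chi_j=f'(m_j)(1+O(N^{-\epsilon'/2}))$. Then (3) gives $q_t=\beta^2e^{2\lambda_Lt}N^{o(1)}$. With $q_{-1}=0$, Eq. (2) gives

$$d_{j+1}\le(1+O(N^{-\epsilon'/2}))\,|f'(m_j)|\,d_j+O^*(q_j+q_{j-1}).$$

Iterating yields $d_t\le\beta^2e^{2\lambda_Lt}N^{o(1)}$. Both bounds stay below $N^{-\epsilon'}$ for $t\le(1-\epsilon)t_*$, which closes the induction. ∎

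For binary patterns and neurons, $\chi_t$ is the slope of the retrieval map at the current noise variance $V_t$. The derivative that separates nearby orbits therefore also amplifies the other memories. By (b), a chaotic orbit raises the cross-talk above every fixed negative power of $N$ by time $t_*$. By (a), the mean logarithmic slope along the actual trajectory is at most $o(1)$ when $\ln N\ll T\le N^{o(1)}$. This does not exclude chaos in the enlarged system (2), where $q$ also moves.

We expect the same mechanism at smaller connectivities, but our comparison with Gaussian disorder is too coarse to resolve the initial cross-talk there. Also open are times beyond $N^c$, retention with erroneous samples ($b<a$), the borderline $a=1/3$ for $s=1$, and the gap between the two conditions of Theorem 2 for $s>1$.
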